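\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{The Complexity of Inconsistent Split Variational Inequality Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately, and at what cost, a split variational inequality problem can be solved when it need not have a solution. Suppose that $m\geq2$ variational inequalities with inverse strongly monotone operators are coupled by linear maps, and that some point at distance at most $R$ from the starting point has all its residuals at most $\eta$. Residuals at most $\eps$ can be reached at a cost independent of the dimension if $\eps>\sqrt{2\eta R+\eta^{2}}$. Below this threshold the cost is exponential in the dimension. When $\eps$ exceeds the threshold by a fixed factor, the optimal number of evaluations for deterministic algorithms is
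\[
\frac{mR}{\eps}+\frac{\sqrt{m}\,R^{2}}{\eps^{2}}+\frac{m\eta R^{3}}{\eps^{4}},
\]
up to logarithmic factors. The upper bound has no logarithms, and is attained by a projection method with a new adaptive control.
\end{abstract}

\section{Introduction}

This paper concerns the \textit{Split Variational Inequality Problem} (SVIP) of Censor, Gibali and Reich \cite{CGR} and its multiple set version (MSSVIP). Let $H,H_{1},\ldots,H_{m}$ be real Hilbert spaces. For each $i$ we are given a linear operator $A_{i}:H\rightarrow H_{i}$, scaled so that $\Vert A_{i}\Vert\leq1$, a nonempty, closed and convex set $C_{i}\subseteq H_{i}$, and an operator $f_{i}:H_{i}\rightarrow H_{i}$. The problem is:
\begin{gather}
\text{find }x^{\ast}\in H\text{ such that, for }i=1,\ldots,m,\text{ we have }A_{i}x^{\ast}\in C_{i}\text{ and}\nonumber\\
\langle f_{i}(A_{i}x^{\ast}),y-A_{i}x^{\ast}\rangle\geq0\text{ for all }y\in C_{i}.\label{eq:problem}
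\end{gather}
The SVIP is the case $m=2$, $A_{1}=I$. The solutions of (\ref{eq:problem}) are the zeros of the \textit{residual}
\begin{equation}
r(x):=\max_{1\leq i\leq m}\Vert A_{i}x-T_{i}(A_{i}x)\Vert,\qquad T_{i}:=P_{C_{i}}(I-f_{i}).
\end{equation}
We use the monotonicity assumption of \cite[Section 6]{CGR}, with the step size absorbed into $f_{i}$.

\begin{condition}
\label{c:ism}Each $f_{i}$ is inverse strongly monotone (ISM) with constant $1/2$, that is, $\langle f_{i}(y)-f_{i}(y'),y-y'\rangle\geq\frac12\Vert f_{i}(y)-f_{i}(y')\Vert^{2}$ on $H_{i}$.
\end{condition}

The convergence theorems of \cite{CGR} assume that (\ref{eq:problem}) has a solution. But a single variational inequality may already determine $x^{\ast}$, and then an arbitrarily small error in the data can destroy solvability. We take the origin as the starting point and assume only the following.

\begin{condition}
\label{c:near}There is a point $z\in H$ with $\Vert z\Vert\leq R$ and $r(z)\leq\eta$.
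\end{condition}

An algorithm knows $R$, $\eta$ and the $A_{i}$. It learns about $f_{i}$ and $C_{i}$ by \textit{evaluations}, each of which returns the value of one $f_{i}$ or one $P_{C_{i}}$ at one point. Its other computations are unrestricted. Let $\mathcal{N}=\mathcal{N}(m,\eps,\eta,R)$ be the least number of evaluations with which a deterministic algorithm can find a point $x$ with $r(x)\leq\eps$ for every problem satisfying Conditions \ref{c:ism} and \ref{c:near}, in spaces of any dimension. Our main result is this.

\begin{theorem}
\label{th:main}Let $m\geq2$, $\eta\geq0$ and $0<\eps\leq R/3$, and set
\begin{equation}
\eps_{0}:=\sqrt{2\eta R+\eta^{2}},\qquad\mathcal{Q}:=\frac{mR}{\eps}+\frac{\sqrt{m}\,R^{2}}{\eps^{2}}+\frac{m\eta R^{3}}{\eps^{4}}.
\end{equation}

(i) If $\eps>\eps_{0}$, then $\mathcal{N}<\infty$. If $\eps<\eps_{0}$, then $\mathcal{N}=\infty$, and in dimension $d\geq3$ even a randomized algorithm needs $(\eps_{0}/\eps)^{d-2}-1$ evaluations to succeed with probability $1/2$.

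(ii) If $\eps\geq(1+\gamma)\eps_{0}$ with $\gamma>0$, then
\begin{equation}
\frac{c\,\mathcal{Q}}{\log^{6}(R/\eps)}\leq\mathcal{N}\leq C_{\gamma}\mathcal{Q},
\end{equation}
where $c>0$ is an absolute constant and $C_{\gamma}$ depends only on $\gamma$.
\end{theorem}

To read the theorem, put $K:=R/\eps$, fix $m\leq K^{2}$, and let $\eta$ grow from zero. Cyclic control costs $O(mK^{2})$ evaluations. Up to $\eta\approx\eps^{2}/(R\sqrt{m})$, a deterministic adaptive control saves a factor $\sqrt{m}$, and the inconsistency costs nothing. From there the cost grows linearly in $\eta$, until cyclic control is optimal up to logarithms. At $\eta\approx\eps^{2}/(2R)$ the problem becomes intractable.

Section \ref{sec:context} discusses earlier work and Section \ref{sec:prelim} collects the tools. Part (i) of Theorem \ref{th:main} is proved in Section \ref{sec:threshold}. The upper bound in part (ii) is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:appl} treats special cases, and shows that the square root barrier also appears, as NP-hardness, for explicitly given affine problems.

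\section{Inconsistency and complexity in split inverse problems\label{sec:context}}

When all $f_{i}$ vanish, (\ref{eq:problem}) is the multiple set split feasibility problem. Inconsistent instances are routine in its application to radiation therapy, and they are handled by minimizing a proximity function \cite{Byrne,CEKB}; see the review \cite{CZ}. There $r$ is convex, so every accuracy $\eps>\eta$ can be reached by the subgradient method.

An ordinary variational inequality ($m=1$, $A_{1}=I$) is just as stable. For $\delta>0$ let $x$ be the fixed point of the strict contraction $T_{1}/(1+\delta)$. Then $g:=x-T_{1}x=-\delta x$, and the monotonicity of $I-T_{1}$ gives $\langle g-(z-T_{1}z),g+\delta z\rangle\leq0$. Hence $\Vert g\Vert\leq\eta+\delta R$. Theorem \ref{th:main} shows that the SVIP, which combines these two problems, loses the stability that each of them has.

The methods of \cite{CS,CGR,Moudafi,BCGR} for split fixed point and split monotone problems come with convergence proofs for the consistent case. Optimal rates are known for a single operator, where the complexity is of order $K$; see \cite{Diak,Lieder,PR}. The results on finite sums of monotone operators in \cite{CAD,Zhou} concern the residual of the sum, which can be small while the individual residuals are large. The closest complexity results are those of Woodworth and Srebro \cite{WS} for the mean of $m$ convex functions and of Carmon, Jambulapati, Jin and Sidford \cite{CJJS} for their maximum. Their algorithms do not apply to (\ref{eq:problem}), because $r$ is not convex. We know of no published bound for the general problem that improves on $O(mK^{2})$, even when $\eta=0$. The origins of the techniques we use are indicated after Theorem \ref{th:upper} and in Sections \ref{sec:threshold} and \ref{sec:lower}.

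\section{Preliminaries\label{sec:prelim}}

For a nonempty, closed and convex set $D$, the metric projection satisfies
\begin{gather}
\langle P_{D}x-x,y-P_{D}x\rangle\geq0\quad\text{for all }y\in D,\label{eq:proj}\\
\Vert P_{D}x-P_{D}x'\Vert^{2}+\Vert(x-P_{D}x)-(x'-P_{D}x')\Vert^{2}\leq\Vert x-x'\Vert^{2}.\label{eq:firm}
\end{gather}
An operator $f$ is $1/2$-ISM if and only if $I-f$ is nonexpansive. So Condition \ref{c:ism} makes $T_{i}$ nonexpansive, and every nonexpansive operator occurs as $T_{i}$, with $C_{i}=H_{i}$. We also use Kirszbraun's theorem \cite{Kirszbraun}: a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

Our main algorithm also works under the following alternative to Condition \ref{c:ism}, which corresponds to \cite[Sections 4 and 5]{CGR}.

\begin{condition}
\label{c:mon}Each $f_{i}$ is monotone on $C_{i}$ and Lipschitz continuous on $H_{i}$ with constant $1/2$.
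\end{condition}

For $y\in H_{i}$ define the \textit{triple} $(w,v,u)$ \textit{of the $i$th problem at} $y$ by
\begin{align*}
w&=\tfrac12(y+T_{i}y), & v&=y-w, & u&=v &&\text{under Condition \ref{c:ism}},\\
w&=T_{i}y, & v&=y-w, & u&=v-f_{i}(y)+f_{i}(w) &&\text{under Condition \ref{c:mon}}.
\end{align*}
The second line is the construction of Tseng \cite{Tseng}. A triple costs at most three evaluations, and $\Vert v\Vert\leq\Vert y-T_{i}y\Vert\leq2\Vert v\Vert$.

\begin{lemma}
\label{l:triple}(i) Any two triples of the same problem satisfy $\langle u-u',w-w'\rangle\geq0$.

(ii) Every triple satisfies
\[
\Vert u\Vert\leq\tfrac32\Vert v\Vert,\qquad\langle u,v\rangle\geq\tfrac12\Vert v\Vert^{2},\qquad\langle u,v\rangle\geq\tfrac12\Vert u\Vert^{2}+\tfrac38\Vert v\Vert^{2}.
\]

(iii) If $r(z)\leq\eta\leq R$ and $\Vert y-A_{i}z\Vert\leq2R$, then the triple at $y$ satisfies $\langle u,A_{i}z-w\rangle\leq23\eta R$.
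\end{lemma}

\begin{proof}
(i) Under Condition \ref{c:ism} the inner product equals $\frac14(\Vert y-y'\Vert^{2}-\Vert T_{i}y-T_{i}y'\Vert^{2})$. Under Condition \ref{c:mon} the vector $u-f_{i}(w)$ is normal to $C_{i}$ at $w$, by (\ref{eq:proj}), and $f_{i}$ is monotone on $C_{i}$.

(ii) All three inequalities follow from $\Vert u-v\Vert\leq\frac12\Vert v\Vert$.

(iii) In both cases $I-T_{i}$ is Lipschitz with constant $5/2$. So $\Vert v\Vert\leq\eta+5R\leq6R$ and $\Vert u\Vert\leq9R$. The triple $(w',v',u')$ at $A_{i}z$ has $\Vert v'\Vert\leq\eta$, $\Vert u'\Vert\leq\frac32\eta$ and $\Vert w'-w\Vert\leq9R$. By (i),
\[
\langle u,A_{i}z-w\rangle=\langle u,v'\rangle+\langle u,w'-w\rangle\leq9\eta R+\langle u',w'-w\rangle\leq23\eta R,
\]
as required.
\end{proof}

\section{The threshold of solvability\label{sec:threshold}}

Above the threshold, an underrelaxed cyclic method is enough.

\begin{algorithm}
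\label{alg:cyclic}$\left.{}\right.$

\textbf{Initialization:} Set $x=0$ and $\alpha=\frac12(1-\eps_{0}^{2}/\eps^{2})$.

\textbf{Iterative step:} Take the next index $i$ in cyclic order and compute $g=A_{i}x-T_{i}(A_{i}x)$. If $\Vert g\Vert>\eps$, replace $x$ by $x-\alpha A_{i}^{\ast}g$. Return $x$ when it has stayed unchanged for $m$ consecutive steps.
\end{algorithm}

\begin{theorem}
\label{th:cyclic}Assume Conditions \ref{c:ism} and \ref{c:near}, and let $\eps>\eps_{0}$. Then Algorithm \ref{alg:cyclic} returns a point with $r(x)\leq\eps$ within $m(1+K^{2}/\alpha^{2})$ steps.
\end{theorem}

\begin{proof}
Suppose that $\Vert x-z\Vert\leq R$, as is true initially, and put $e=A_{i}(x-z)$. Nonexpansiveness gives $\Vert e-g\Vert\leq\Vert e\Vert+\eta$. Squaring, we get $2\langle g,e\rangle\geq\Vert g\Vert^{2}-\eps_{0}^{2}$. If $\Vert g\Vert>\eps$, then
\[
\Vert x-\alpha A_{i}^{\ast}g-z\Vert^{2}\leq\Vert x-z\Vert^{2}-\alpha\bigl((1-\alpha)\Vert g\Vert^{2}-\eps_{0}^{2}\bigr)\leq\Vert x-z\Vert^{2}-\alpha^{2}\eps^{2}.
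\]
So $\Vert x-z\Vert\leq R$ persists, and $x$ changes at most $K^{2}/\alpha^{2}$ times.
\end{proof}

The accuracy $\eps_{0}$ of this elementary method cannot be improved by any algorithm. A slight contraction in one group of variables leaves room for an arbitrary Lipschitz function in another variable. In that function we hide a well, as in the classical lower bounds for global optimization \cite{NY}.

\begin{theorem}
\label{th:hard}Let $m\geq2$, $d\geq3$ and $0<\eps<\eps_{0}$. Suppose that a randomized algorithm makes at most $N$ evaluations and, with probability at least $1/2$, returns a point with $r(x)\leq\eps$ for every problem in $\mathbb{R}^{d}$ that satisfies Conditions \ref{c:ism} and \ref{c:near}. Then $N+1\geq(\eps_{0}/\eps)^{d-2}$.
\end{theorem}

\begin{proof}
Fix $t\in(\eps/\eps_{0},1)$. Put $q=R/(R+\eta)$ and $\ell=\eps_{0}/(R+\eta)$, so that $q^{2}+\ell^{2}=1$. For $z\in\mathbb{R}^{d-1}$ with $\Vert z\Vert=R$, define on $\mathbb{R}^{d-1}\times\mathbb{R}$
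\begin{equation}
T_{\pm}(x,s)=(qx,\pm\psi_{z}(x)),\qquad\psi_{z}(x)=\min\{t\eps_{0},\ \ell(\eta+\Vert x-z\Vert)\}.\label{eq:well}
\end{equation}
Both maps are nonexpansive. Take $A_{i}=I$, $C_{i}=\mathbb{R}^{d}$, $f_{1}=I-T_{+}$, and $f_{i}=I-T_{-}$ for $i\geq2$. Condition \ref{c:near} holds because
\[
r(z,0)^{2}\leq(1-q)^{2}R^{2}+\ell^{2}\eta^{2}=\eta^{2}.
\]
Also $r(x,s)\geq\max_{\pm}|s\mp\psi_{z}(x)|\geq\psi_{z}(x)$, and $\psi_{z}(x)=t\eps_{0}>\eps$ whenever $\Vert x-z\Vert\geq tR$.

Choose $z$ uniformly on its sphere. For fixed $x$, the inequality $\Vert x-z\Vert<tR$ forces the angle between $x$ and $z$ to be less than $\arcsin t$. This has probability at most $t^{d-2}/2$, since the corresponding cap of the unit sphere has area
\[
\int_{\Vert y\Vert<t}\frac{dy}{\sqrt{1-\Vert y\Vert^{2}}}\leq t^{d-2}\int_{\Vert y\Vert<1}\frac{dy}{\sqrt{1-\Vert y\Vert^{2}}}\qquad(y\in\mathbb{R}^{d-2}).
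\]
Run the algorithm, for at most $N$ evaluations, with $\psi_{z}$ replaced by the constant $t\eps_{0}$. Its queries and its output are then independent of $z$. Except with probability $(N+1)t^{d-2}/2$, the first components of all these points are at distance at least $tR$ from $z$. In that event the run on the true problem is the same, and it fails. Hence $(N+1)t^{d-2}\geq1$. Now let $t$ decrease to $\eps/\eps_{0}$.
\end{proof}

Theorems \ref{th:cyclic} and \ref{th:hard} prove Theorem \ref{th:main}(i).

\section{An algorithm with a balancing control\label{sec:upper}}

Algorithm \ref{alg:cyclic} may spend $m$ steps looking for one violated problem. The next method does not look for one. It visits the problems in such an order that the points at which any one of them was visited have almost the same weighted mean. It then returns this mean.

\subsection{The control}

Consider points $x^{t}$ and indices $i_{t}$ for $0\leq t<m+N$, where $i_{t}=t+1$ for $t<m$. Put $J=\{m,\ldots,m+N-1\}$. For $t\geq m$ let $s(i,t)$ be the last step before $t$ at which the index $i$ was chosen. For any quantity attached to the steps, a subscript $i$ denotes its value at that step; thus $x_{i}^{t}:=x^{s(i,t)}$. Set
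\begin{equation}
E_{i}(t):=\sum_{k=m}^{t}(x_{i}^{k}-x^{k}),\qquad E_{i}:=E_{i}(m+N-1).
\end{equation}

\begin{lemma}
\label{l:control}Suppose that $\Vert x^{t}-a\Vert\leq\rho$ and $\langle x^{s}-a,x^{t}-x^{s}\rangle\geq0$ for all $s\leq t$. Let $g_{i}(t)$ be real numbers, and suppose that
\begin{equation}
i_{t}\in\operatorname*{argmax}_{1\leq i\leq m}\bigl\{\langle E_{i}(t),x_{i}^{t}-x^{t}\rangle+Ng_{i}(t)\bigr\}\quad\text{for all }t\in J.\label{eq:control}
\end{equation}
Then, for every $i$,
\begin{equation}
\tfrac12\Vert E_{i}\Vert^{2}+N\sum_{t\in J}g_{i}(t)\leq\rho\sum_{j=1}^{m}\Vert E_{j}\Vert+N\sum_{t\in J}g_{i_{t}}(t).\label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $a=0$. We have $E_{i}(m-1)=0$ and
\[
\tfrac12\Vert E_{i}(t)\Vert^{2}-\tfrac12\Vert E_{i}(t-1)\Vert^{2}\leq\langle E_{i}(t),x_{i}^{t}-x^{t}\rangle.
\]
So the left-hand side of (\ref{eq:balance}) is at most the sum over $t\in J$ of the maxima in (\ref{eq:control}). Now $x_{j}^{t+1}=x^{t}$ if $j=i_{t}$, and $x_{j}^{t+1}=x_{j}^{t}$ otherwise. Summation by parts gives
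\begin{align*}
\sum_{t\in J}\langle E_{i_{t}}(t),x_{i_{t}}^{t}-x^{t}\rangle&=\sum_{j=1}^{m}\sum_{t\in J}\langle E_{j}(t),x_{j}^{t}-x_{j}^{t+1}\rangle\\
&=\sum_{j=1}^{m}\sum_{t\in J}\langle x_{j}^{t}-x^{t},x_{j}^{t}\rangle-\sum_{j=1}^{m}\langle E_{j},x_{j}^{m+N}\rangle.
\end{align*}
Each term of the last double sum is nonpositive by hypothesis, and $\Vert x_{j}^{m+N}\Vert\leq\rho$.
\end{proof}

\subsection{The algorithm and its analysis}

Since $r$ is not convex, equal means do not suffice. The responses $u$ of each problem must also be almost uncorrelated with the points $w$. We arrange this by shifting each query slightly toward an auxiliary point $p_{i}$. Assume that $10^{6}\eta R\leq\eps^{2}\leq R^{2}$, and set
\begin{gather}
n=\left\lfloor\min\left\{\sqrt{m},\ \frac{R}{\eps},\ \frac{\eps^{2}}{10^{6}\eta R}\right\}\right\rfloor,\qquad N=mn,\qquad\omega=\frac{\eps}{170},\nonumber\\
\rho=n\omega,\qquad\beta=23\eta R,\qquad\lambda=\frac{n}{24m}.
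\end{gather}
The last entry of the minimum is omitted if $\eta=0$. Note that
\begin{equation}
1\leq n^{2}\leq m,\qquad\rho\leq R,\qquad n\beta\leq\omega^{2},\qquad m\rho=N\omega.\label{eq:par}
\end{equation}
For $t\in J$ let $\tau_{i}(t):=t-\max\{s(i,t),m-1\}$. This is the number of $k\in J$ with $k\leq t$ and $s(i,k)=s(i,t)$.

\begin{algorithm}
\label{alg:main}The algorithm runs in stages. Each stage has an anchor $a$, and the first anchor is $0$.

\textbf{Initialization of a stage:} Set $x^{0}=a$, $\Omega_{0}=H$ and $p_{i}=A_{i}a$. Let $B_{i}\subseteq H_{i}$ be the closed ball with center $A_{i}a$ and radius $\rho$.

\textbf{Iterative step} ($t=0,\ldots,m+N-1$)\textbf{:} If $t<m$, take $i=i_{t}=t+1$. Otherwise choose $i=i_{t}$ by (\ref{eq:control}), with
\begin{equation}
g_{j}(t):=\frac{n}{2}(\delta_{j}^{t})^{2}+\lambda\tau_{j}(t)\Vert u_{j}^{t}\Vert^{2},
\end{equation}
and replace $p_{i}$ by $P_{B_{i}}(p_{i}-\lambda\tau_{i}(t)u_{i}^{t})$. In both cases put $p^{t}=p_{i}$, compute the triple $(w^{t},v^{t},u^{t})$ of the $i$th problem at
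\begin{equation}
y^{t}=(1-1/n)A_{i}x^{t}+(1/n)p^{t},\label{eq:query}
\end{equation}
and set
\begin{gather}
\Omega_{t+1}=\{x\in\Omega_{t}\mid\langle u^{t},A_{i}x-w^{t}\rangle\leq\beta\},\nonumber\\
x^{t+1}=P_{\Omega_{t+1}}(a),\qquad\delta^{t}=\Vert x^{t+1}-x^{t}\Vert.
\end{gather}
If $\Vert x^{t+1}-a\Vert>\rho$, abandon the stage and start a new one with anchor $x^{t+1}$.

\textbf{Output:} When a stage is completed, return $\bar{x}=\frac1N\sum_{t\in J}x^{t}$.
\end{algorithm}

\begin{lemma}
\label{l:stage}Under Condition \ref{c:ism} or Condition \ref{c:mon}, the output of a completed stage satisfies $r(\bar{x})\leq\eps$.
\end{lemma}

\begin{proof}
The sets $\Omega_{t}$ decrease, so (\ref{eq:proj}) gives $\langle x^{s}-a,x^{t}-x^{s}\rangle\geq0$ for $s\leq t$. Hence Lemma \ref{l:control} applies, and $\sum_{t}(\delta^{t})^{2}\leq\Vert x^{m+N}-a\Vert^{2}\leq\rho^{2}$. Write
\[
G_{i}=\sum_{t\in J}g_{i}(t),\qquad V_{i}=\sum_{t\in J}\Vert v_{i}^{t}\Vert^{2},\qquad V=\max_{i}V_{i},\qquad E=\max_{i}\Vert E_{i}\Vert.
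\]

\textit{Step 1: one query.} Let $i=i_{t}$. Since $x^{t+1}\in\Omega_{t+1}$, we have $\langle u^{t},A_{i}x^{t}-w^{t}\rangle\leq\beta+\delta^{t}\Vert u^{t}\Vert$. By (\ref{eq:query}), $w^{t}-p^{t}=(n-1)(A_{i}x^{t}-w^{t})-nv^{t}$. Lemma \ref{l:triple}(ii) now gives
\begin{align}
\langle u^{t},w^{t}-p^{t}\rangle&\leq n\left(\beta+\delta^{t}\Vert u^{t}\Vert-\tfrac12\Vert u^{t}\Vert^{2}-\tfrac38\Vert v^{t}\Vert^{2}\right)\nonumber\\
&\leq\omega^{2}+\frac{n}{2}(\delta^{t})^{2}-\frac{3n}{8}\Vert v^{t}\Vert^{2}.\label{eq:one}
\end{align}

\textit{Step 2: the auxiliary points.} Fix $i$ and $\zeta\in B_{i}$. Split $J$ into the maximal intervals on which $s(i,t)$ is constant. Suppose that such an interval has length $\tau$, and that $p_{i}^{t}=p$ and $u_{i}^{t}=u$ on it. On the next interval, if there is one, $p_{i}^{t}$ equals $p^{+}:=P_{B_{i}}(p-\lambda\tau u)$. In any case,
\[
\tau\langle u,p-\zeta\rangle\leq\frac{\Vert p-\zeta\Vert^{2}-\Vert p^{+}-\zeta\Vert^{2}}{2\lambda}+\frac{\lambda\tau^{2}}{2}\Vert u\Vert^{2}.
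\]
On the first interval $p=A_{i}a$. Also $\tau^{2}/2\leq1+2+\cdots+\tau$ and $\rho^{2}/(2\lambda)=12N\omega^{2}$. We sum over the intervals, and add (\ref{eq:one}) at the steps $s(i,t)$, $t\in J$. This gives
\begin{equation}
\sum_{t\in J}\langle u_{i}^{t},w_{i}^{t}-\zeta\rangle\leq13N\omega^{2}+G_{i}-\frac{3n}{8}V_{i}.\label{eq:two}
\end{equation}

\textit{Step 3: the control.} The steps $s(i_{t},t)$, $t\in J$, are distinct, and $\tau_{i_{t}}(t)$ is the length of the interval of Step 2 that ends at $t$. Since $n\rho^{2}=n^{3}\omega^{2}\leq N\omega^{2}$, we get
\begin{equation}
G:=\sum_{t\in J}g_{i_{t}}(t)\leq\frac{n\rho^{2}}{2}+\lambda\sum_{j=1}^{m}\sum_{t\in J}\Vert u_{j}^{t}\Vert^{2}\leq\frac{N\omega^{2}}{2}+\frac{3n}{32}V.\label{eq:G}
\end{equation}
By (\ref{eq:balance}) and (\ref{eq:par}),
\[
\tfrac12\Vert E_{i}\Vert^{2}+NG_{i}\leq N\omega E+NG\leq\tfrac14E^{2}+N^{2}\omega^{2}+NG.
\]
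As $G_{i}\geq0$, we may first take $i$ with $\Vert E_{i}\Vert=E$, and then an arbitrary $i$, to obtain
\begin{equation}
E^{2}\leq4N^{2}\omega^{2}+4NG,\qquad G_{i}\leq2N\omega^{2}+2G.\label{eq:EG}
\end{equation}
Thus (\ref{eq:two}) becomes
\begin{equation}
\sum_{t\in J}\langle u_{i}^{t},w_{i}^{t}-\zeta\rangle\leq16N\omega^{2}+\frac{3n}{16}V-\frac{3n}{8}V_{i}\quad\text{for all }\zeta\in B_{i}.\label{eq:three}
\end{equation}
Take $i$ with $V_{i}=V$, and take $\zeta=A_{i}x^{m+N}$. The point $x^{m+N}$ lies in every $\Omega_{t}$, so each term on the left is at least $-\beta\geq-\omega^{2}$. Therefore $\frac{3n}{16}V\leq17N\omega^{2}$. Substituting this into (\ref{eq:G})--(\ref{eq:three}), we find that, for every $i$,
\begin{equation}
V\leq91N\omega^{2},\qquad E^{2}\leq40N^{2}\omega^{2},\qquad\frac1N\sum_{t\in J}\langle u_{i}^{t},w_{i}^{t}-A_{i}\bar{x}\rangle\leq33\omega^{2}.\label{eq:four}
\end{equation}

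\textit{Step 4: the residual at the mean.} Fix $i$, and let $\bar{u}$ and $\bar{w}$ be the means of $u_{i}^{t}$ and $w_{i}^{t}$ over $J$. By (\ref{eq:query}), $\Vert y_{i}^{t}-A_{i}x_{i}^{t}\Vert\leq2\rho/n=2\omega$. So (\ref{eq:four}) gives
\[
\Vert\bar{u}\Vert\leq\tfrac32\sqrt{V/N}\leq15\omega,\qquad\Vert\bar{w}-A_{i}\bar{x}\Vert\leq\sqrt{V/N}+2\omega+E/N\leq18\omega.
\]
Let $(w,v,u)$ be the triple at $A_{i}\bar{x}$. Averaging the inequalities $\langle u,w_{i}^{t}-w\rangle\leq\langle u_{i}^{t},w_{i}^{t}-w\rangle$ of Lemma \ref{l:triple}(i), and using $w=A_{i}\bar{x}-v$, we get
\[
\langle u,v\rangle+\langle u,\bar{w}-A_{i}\bar{x}\rangle\leq33\omega^{2}+\langle\bar{u},v\rangle.
\]
By Lemma \ref{l:triple}(ii), $\frac12\Vert v\Vert^{2}\leq33\omega^{2}+42\omega\Vert v\Vert$. Hence $\Vert v\Vert\leq85\omega$, and the $i$th residual is at most $170\omega=\eps$.
\end{proof}

\begin{theorem}
\label{th:upper}Assume Condition \ref{c:near} and either Condition \ref{c:ism} or Condition \ref{c:mon}. If $10^{6}\eta R\leq\eps^{2}\leq R^{2}$, then Algorithm \ref{alg:main} is well defined and returns a point with $r(\bar{x})\leq\eps$ after $O(\mathcal{Q})$ evaluations.
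\end{theorem}

\begin{proof}
Suppose that $\Vert a-z\Vert\leq R$, as is true in the first stage. Every query $y^{t}$ of the stage lies in $B_{i_{t}}$, and hence within $2R$ of $A_{i_{t}}z$. By Lemma \ref{l:triple}(iii), every $\Omega_{t}$ contains $z$, so the projections exist. If the stage is abandoned, (\ref{eq:proj}) shows that the new anchor $a'$ satisfies $\Vert a'-z\Vert^{2}\leq\Vert a-z\Vert^{2}-\rho^{2}$. Consequently there are at most $1+R^{2}/\rho^{2}\leq2R^{2}/\rho^{2}$ stages, and Lemma \ref{l:stage} applies to the last one. Each stage has at most $2mn$ steps. The total is $O(mK^{2}/n)=O(\mathcal{Q})$.
\end{proof}

If $(1+\gamma)\eps_{0}\leq\eps$ but $\eps^{2}<10^{6}\eta R$, then $mK^{2}\leq10^{6}\mathcal{Q}$, and Theorem \ref{th:cyclic} applies with $\alpha\geq\frac12(1-(1+\gamma)^{-2})$. This completes the proof of the upper bound in Theorem \ref{th:main}(ii).

Several parts of Algorithm \ref{alg:main} have known sources. Projecting an anchor onto outer approximations goes back to Haugazeau; see \cite{BC}. The update of $p_{i}$ and the estimate in Step 2 are those of online gradient descent \cite{Zinkevich}. Step 4 is a form of the transportation formula for monotone operators \cite{BSS}. Rule (\ref{eq:control}) resembles maximum weight scheduling in queueing networks \cite{TE}, and balancing has been used to order the terms of smooth finite sums \cite{GraB}.

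\begin{remark}
We count evaluations only. A step of Algorithm \ref{alg:main} also takes $O(m)$ vector operations and a projection onto a polyhedron. We have not tried to optimize the constants.
\end{remark}

\section{Lower bounds above the threshold\label{sec:lower}}

Throughout this section $m\geq2$, $K\geq3$ and $\eps>\eps_{0}$. We take $H=H_{i}=C_{i}=\ell^{2}$, $A_{i}=I$ and $T_{i}=US_{i}U^{\ast}$. Here $S_{i}$ is a nonexpansive self-map of a finite-dimensional coordinate space, and $U$ is a linear isometry from that space into $H$.

Following \cite{NY}, we build the problem while a given deterministic algorithm runs. To \textit{open} a coordinate means to choose its column of $U$. We take a unit vector orthogonal to the earlier columns and to all points that the algorithm has produced so far. Thus, for a query or an output $y$, the vector $U^{\ast}y$ vanishes on every coordinate that is still closed when $y$ is produced. To answer a query $(i,y)$ consistently with the final problem, we need two things. The vector $S_{i}U^{\ast}y$ must not depend on choices that are yet to be made, and we must open the coordinates that support it.

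We group the queries into $M$ consecutive \textit{phases} of $\lfloor m/2\rfloor$ queries each, adding dummy queries if the algorithm stops early. All coordinates that remain closed are opened after the output is known.

\subsection{The linear term}

The first bound is an adaptation of the construction in \cite[Theorem 1]{WS}.

\begin{lemma}
\label{l:linear}$\mathcal{N}\geq mK/18$.
\end{lemma}

\begin{proof}
Let $M=\lfloor K/3\rfloor$. Let $I_{j}$ be the set of indices that are not queried in phase $j$, so $|I_{j}|\geq m/2$. Put $\xi_{0}:=R/\sqrt{M}$, and let $S_{i}$ be the projection onto
\[
Z_{i}=\{\xi\in\mathbb{R}^{M}\mid\xi_{j}=\xi_{j-1}\text{ for all }j\text{ with }i\in I_{j}\}.
\]
The vector $(\xi_{0},\ldots,\xi_{0})$ has norm $R$ and lies in every $Z_{i}$. Open coordinate $j$ at the start of phase $j+1$. If $i$ is queried in phase $j$, the equations of $Z_{i}$ split into known equations in the coordinates below $j$ and homogeneous equations in the others. So the answer is known, and it is supported on open coordinates.

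For the output $y$, the vector $\xi=U^{\ast}y$ has $\xi_{M}=0$. Therefore
\[
r(y)^{2}\geq\frac1m\sum_{i=1}^{m}\operatorname{dist}(\xi,Z_{i})^{2}\geq\frac{1}{4m}\sum_{j=1}^{M}|I_{j}|(\xi_{j}-\xi_{j-1})^{2}\geq\frac{R^{2}}{8M^{2}}>\eps^{2}.
\]
Hence $\mathcal{N}>\lfloor m/2\rfloor\lfloor K/3\rfloor\geq mK/18$.
\end{proof}

\subsection{A folding map}

In the chain above, a vector that decreases slowly from $\xi_{0}$ to $0$ has small residuals. To rule out such vectors we add long edges, which detect a slow decrease. Each long edge will carry one of the following maps.

Let $0<\sigma\leq1/20$, and let $(\mu,\kappa)$ be either $(\sigma,0)$ or $(0,2\sigma)$. For $\alpha\in\{\mu,1\}$ define, in $\mathbb{R}^{4}$,
\[
B=(1,0,0,0),\qquad B'=(\sqrt{1-\sigma^{2}-\kappa^{2}},0,\sigma,\kappa),\qquad F_{\alpha}=(1,1,\alpha,\kappa).
\]

\begin{lemma}
\label{l:fold}There are nonexpansive maps $\Phi_{\alpha}:\mathbb{R}^{4}\rightarrow\mathbb{R}^{4}\times\mathbb{R}\times\mathbb{R}$, $\alpha\in\{\mu,1\}$, with the following properties.

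(i) $\Phi_{\alpha}(F_{\alpha})=(F_{\alpha},0,0)$.

(ii) $\Phi_{\alpha}(pB)=(\max\{p,0\}B',0,\max\{-p,0\})$ for all real $p$ and both values of $\alpha$.

(iii) If the last two components of $\Phi_{1}(y)$ are at most $\theta$ in absolute value, then
\[
\sqrt{\sigma/2}\,\min\{y_{1}-y_{2}-2\theta,\ y_{2}-\theta\}\leq\theta.
\]
\end{lemma}

\begin{proof}
Write $F=F_{\alpha}$ and
\[
\chi:=\langle B',F\rangle-1=\sqrt{1-\sigma^{2}-\kappa^{2}}+\sigma\alpha+\kappa^{2}-1.
\]
Since $\sqrt{1-x}\geq1-\frac35x$ on $[0,\frac12]$, we have $0\leq\chi\leq1/10$ in all cases, and $\chi\geq\sigma/2$ if $\alpha=1$.

Let $Q$ be the vector in the span of $B'$ and $F$ with $\langle Q,B'\rangle=\langle Q,F\rangle=1$. The component of $F$ orthogonal to the unit vector $B'$ has norm at least $1$, so $\Vert Q\Vert^{2}\leq1+\chi^{2}\leq2$. The vector $W=B'+F-\chi Q$ satisfies
\begin{gather*}
\langle W,B'\rangle=\langle B+F,B\rangle,\qquad\langle W,F\rangle=\langle B+F,F\rangle,\\
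h^{2}:=\Vert B+F\Vert^{2}-\Vert W\Vert^{2}=2\chi-\chi^{2}\Vert Q\Vert^{2}\geq\chi.
\end{gather*}
Take $h\geq0$. The ray through $B+F$ divides the cone $D=\{\xi B+\zeta F\mid\xi,\zeta\geq0\}$ into two cones. Define $\Psi:D\rightarrow\mathbb{R}^{4}\times\mathbb{R}$ to be linear on each of them, with
\[
\Psi(B)=(B',0),\qquad\Psi(B+F)=(W,h),\qquad\Psi(F)=(F,0).
\]
The identities above show that $\Psi$ is an isometry on each piece. Since $D$ is convex, $\Psi$ is nonexpansive. Its last component at $\xi B+\zeta F$ is $h\min\{\xi,\zeta\}$.

Put $\Phi_{\alpha}(y)=(\Psi(P_{D}y),\Vert y-P_{D}y\Vert)$. This map is nonexpansive by (\ref{eq:firm}), and (i) is clear. Part (ii) follows from $P_{D}(pB)=\max\{p,0\}B$. For (iii), write $P_{D}y=\xi B+\zeta F$. Then $|y_{1}-\xi-\zeta|\leq\theta$, $|y_{2}-\zeta|\leq\theta$ and $\sqrt{\sigma/2}\,\min\{\xi,\zeta\}\leq\theta$.
\end{proof}

\subsection{The other two terms}

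\begin{theorem}
\label{th:lower}Let $\Lambda=2\log_{2}K$. There is an absolute constant $c>0$ such that $\mathcal{N}\geq c\,m\sigma K^{2}/\Lambda^{3}$ for each of the two values
\begin{equation}
\text{(a) }\ \sigma=\frac{1}{20\sqrt{m}},\qquad\text{(b) }\ \sigma=\frac{\eta R}{864\Lambda^{3}\eps^{2}}.
\end{equation}
\end{theorem}

\begin{proof}
In case (a) take $(\mu,\kappa)=(\sigma,0)$, and in case (b) take $(\mu,\kappa)=(0,2\sigma)$. In both cases $\sigma\leq1/20$ and $m\mu^{2}\leq1$. If $\sigma K^{2}/(1152\Lambda^{3})<2$, the claim follows from Lemma \ref{l:linear}. Otherwise let $M=2^{L}$ be the largest power of two that does not exceed this number, and put $\tilde\eps=\sqrt{\sigma}/(12\Lambda)$. Then
\begin{equation}
1\leq L\leq\Lambda,\qquad\tilde\eps\leq\frac{1}{50L},\qquad b^{2}:=\tfrac12K^{2}\tilde\eps^{2}\geq4ML,\label{eq:scale}
\end{equation}
where we take $b>0$. We shall show that $\lfloor m/2\rfloor M$ queries do not suffice, which proves the theorem. After rescaling by $\tilde\eps/\eps$, we may assume that the accuracy is $\tilde\eps$, the radius is $K\tilde\eps$, and the permitted inconsistency is $\eta\tilde\eps/\eps$.

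\textit{Step 1: the coordinates.} The \textit{nodes} are $0,1,\ldots,M$. The \textit{edges} are the pairs $(k2^{h},(k+1)2^{h})$ with $0\leq h<L$ and $0\leq k<2^{L-h}$. The first node of an edge is its tail and the second is its head. An edge is \textit{short} if its length is $1$, and \textit{long} otherwise. An edge $e=(j',j'')$ is \textit{active} in the phases $j'+1,\ldots,j''$. Let $n_{i,e}$ be the number of queries to problem $i$ in these phases. The \textit{owner} of $e$ is the first index that minimizes $n_{i,e}$. If $e$ has length $\ell$, its owner has $n_{i,e}\leq\ell/2$. In particular, the owner of a short edge is not queried while that edge is active.

The space $X$ has the following coordinates:
\begin{itemize}
\item for each edge, a \textit{copy} of its tail and a copy of its head;
\item for each edge $e$ and each $i$, two \textit{flags} of $(i,e)$;
\item for each long edge, one \textit{carry};
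\item for each long edge $e$ and each $i$, a \textit{line} $(i,e)$ of $n_{i,e}+1$ ordered coordinates.
\end{itemize}
Put $\alpha(i,e)=1$ if $i$ owns $e$, and $\alpha(i,e)=\mu$ otherwise.

\textit{Step 2: the operators.} The map $S_{i}:X\rightarrow X$ first sets every copy of node $0$ to $1$, and replaces the copies of each other node by their mean. This is a projection onto an affine subspace. We call the resulting numbers the \textit{node values}. It then does the following simultaneously.
\begin{itemize}
\item On a short edge $e$ owned by $i$, it replaces the two copies $p,q$ by $(p+q)/2$, and writes $(p-q)/\sqrt{2}$ to the first flag of $(i,e)$. It keeps the copies of the other short edges.
\item On a long edge $e$, it applies $\Phi_{\alpha(i,e)}$ to the vector
\[
(\text{tail copy},\ \text{head copy},\ \text{last entry of the line }(i,e),\ \text{carry of }e).
\]
The six results are written, in order, to the tail copy, the head copy, the first entry of the line $(i,e)$, the carry of the preceding edge of the same length, and the two flags of $(i,e)$. If there is no preceding edge, the fourth result is discarded. Every entry of the line $(i,e)$ except the last moves one place forward.
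\item It keeps the lines $(i',e)$ with $i'\neq i$. It sets all other flags to zero, and also the carry of the last long edge of each length.
\end{itemize}
Each coordinate is read at most once and written exactly once, so $S_{i}$ is nonexpansive.

\textit{Step 3: Condition \ref{c:near}.} Let $z\in X$ equal $1$ on the copies, $0$ on the flags, $\kappa$ on the carries, and $\alpha(i,e)$ on the line $(i,e)$. There are fewer than $4M$ copies. For a long edge of length $\ell$, the owner's line has at most $\ell$ entries, and all its lines together have at most $m\ell/2+m\leq m\ell$ entries. So its lines and its carry contribute at most $\ell+m\mu^{2}\ell+\kappa^{2}\leq3\ell$ to $\Vert z\Vert^{2}$. Hence
\[
\Vert z\Vert^{2}\leq4M+3M(L-1)\leq b^{2}.
\]
By Lemma \ref{l:fold}(i), $S_{i}z$ agrees with $z$ except on the $L-1$ last carries, where every vector $S_{i}\xi$ vanishes. Therefore
\begin{equation}
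\Vert S_{i}\xi-z\Vert^{2}=\Vert S_{i}\xi-S_{i}z\Vert^{2}+(L-1)\kappa^{2}\leq\Vert\xi-z\Vert^{2}+L\kappa^{2}.\label{eq:slack}
\end{equation}
Add one more coordinate, and define
\[
S_{i}(\xi,0)=(S_{i}\xi,0),\qquad S_{i}(z,b)=\bigl(z,\sqrt{b^{2}-L\kappa^{2}}\bigr).
\]
By (\ref{eq:slack}) this map is nonexpansive. Extend it to $X\times\mathbb{R}$ by Kirszbraun's theorem. The point $U(z,b)$ has norm at most $K\tilde\eps$ and residual at most $L\kappa^{2}/b$. In case (a) this is zero. In case (b), using $\sigma=144\Lambda^{2}\tilde\eps^{2}$, it is at most
\[
\frac{4\sqrt{2}\,\Lambda\sigma^{2}}{K\tilde\eps}\leq\frac{864\Lambda^{3}\sigma\tilde\eps}{K}=\frac{\eta\tilde\eps}{\eps}.
\]

\textit{Step 4: answering the queries.} Open all flags at the outset. At the start of phase $j$, open the copies of node $j-1$. Also open the carries and the remaining line entries of the long edges with head $j-1$; the owners and the line lengths of these edges are known by now. After receiving a query to problem $i$, open the next entry of the line $(i,e)$ for every active long edge $e$. Since this line has $n_{i,e}+1$ entries, its last entry stays closed while $e$ is active. The extra coordinate of Step 3 stays closed until the end.

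Consider a query to problem $i$ in phase $j$. On edges with head at most $j-1$, all choices have been made, and all coordinates that are read or written are open. On edges with tail at least $j$, all inputs are zero, and so are all outputs. The active short edge will not be owned by $i$. On an active long edge, the input of $\Phi_{\alpha(i,e)}$ has the form $pB$. By Lemma \ref{l:fold}(ii), the output does not depend on the owner, and it vanishes on the head copy. The carry that it writes belongs to an edge with head at most $j-1$, so that carry is open. The shift of the line reaches only the newly opened entry. Thus every query can be answered.

\textit{Step 5: the output fails.} Suppose that the output $y$ has $r(y)\leq\tilde\eps$. Write $U^{\ast}y=(\xi,0)$, and let $x_{0},\ldots,x_{M}$ be the node values of $\xi$. Then $x_{0}=1$ and $x_{M}=0$. For $i'\neq i$ we have $\Vert S_{i}\xi-S_{i'}\xi\Vert\leq2\tilde\eps$, and $S_{i'}\xi$ vanishes on the flags of $(i,e)$. So every flag of every $S_{i}\xi$ is at most $2\tilde\eps$ in absolute value.

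The short edges now give $|x_{j}-x_{j-1}|\leq3\tilde\eps$ for all $j$. Let $k$ be the first node with $x_{k}\leq1/2$. Then $x_{j}\geq1/2-3\tilde\eps$ for all $j\leq k$, and in particular $k<M$. The binary expansion of $k$ gives a path of at most $L$ edges from $0$ to $k$. Along one of these edges the node value drops by at least $1/(2L)>3\tilde\eps$, so this edge is long. Apply Lemma \ref{l:fold}(iii) to its owner, with $\theta=2\tilde\eps$. By (\ref{eq:scale}),
\[
2\tilde\eps\geq\sqrt{\frac{\sigma}{2}}\,\min\left\{\frac{1}{2L}-4\tilde\eps,\ \frac12-5\tilde\eps\right\}\geq\frac{\sqrt{\sigma}}{4\sqrt{2}\,L}>\frac{\sqrt{\sigma}}{6\Lambda}=2\tilde\eps,
\]
which is a contradiction.
\end{proof}

Lemma \ref{l:linear} and Theorem \ref{th:lower} give, with an absolute constant $c>0$,
\begin{equation}
\mathcal{N}\geq c\left(\frac{mR}{\eps}+\frac{\sqrt{m}\,R^{2}}{\eps^{2}\log^{3}K}+\frac{m\eta R^{3}}{\eps^{4}\log^{6}K}\right).
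\end{equation}
This completes the proof of Theorem \ref{th:main}.

\begin{remark}
We have not determined the exact powers of the logarithm, or the growth of $\mathcal{N}$ as $\eps$ decreases to $\eps_{0}$. Unlike Theorem \ref{th:hard}, the bounds of this section are proved for deterministic algorithms only.
\end{remark}

\section{Applications\label{sec:appl}}

\subsection{Common solutions, split zeros and constrained problems}

Our hard problems have $A_{i}=I$ and $C_{i}=H$. Under Condition \ref{c:ism}, our algorithms use only the nonexpansiveness of the $T_{i}$. So Theorem \ref{th:main} holds unchanged for the problem of common solutions to variational inequalities, and for the split zeros problem and its multiple set form; see \cite[Section 7]{CGR}. It also holds for the split common fixed point problem of \cite{CS} with nonexpansive operators.

The constrained problem of \cite[Section 4]{CGR} asks for a solution of one variational inequality that lies in a given closed and convex set $\Omega$. Require both $z$ and the output to lie in $\Omega$. Then the threshold is again $\eps_{0}$. For the upper bound, project the starting point and each iterate of Algorithm \ref{alg:cyclic} onto $\Omega$. For the lower bound, use $T_{+}$ from (\ref{eq:well}) and $\Omega=\{(x,s)\mid s=0\}$. Thus adding one linear equation to a variational inequality raises the attainable residual from $\eta$ to $\sqrt{2\eta R+\eta^{2}}$.

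\subsection{Problems with inexact data}

Suppose that a problem has a solution of norm at most $R$, and that its operators are replaced by $1/2$-ISM operators which differ from them by at most $\eta$. The new problem satisfies Condition \ref{c:near}. Conversely, each of our hard problems becomes consistent when the constant $f_{i}(z)$, of norm at most $\eta$, is subtracted from each $f_{i}$. So, to reach residual $\eps$ in the perturbed problem at a cost independent of the dimension, one needs data that are accurate to order $\eps^{2}/R$. Data accurate to order $\eps^{2}/(R\sqrt{m})$ allow the same bound on the cost as exact data.

\subsection{Affine problems}

The square root barrier does not depend on the operators being hidden. We use the following form of the PCP theorem \cite{Feige}. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $c_{0}>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $c_{0}$ of the clauses.

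\begin{theorem}
There is $c_{1}>0$ such that the following holds for every fixed rational $\tau\in(0,1/2]$. Consider SVIPs that satisfy Condition \ref{c:mon}, with explicitly given affine operators and polyhedral sets, and with $\eta/R=\tau^{2}/2$. Under Condition \ref{c:near}, it is NP-hard to find a point with $r(x)<c_{1}\sqrt{\eta R}$.
\end{theorem}

\begin{proof}
Given such a formula with $n$ variables, let $P$ be the set of $x\in[0,1]^{n}$ for which the literals of each clause, read as $x_{j}$ or $1-x_{j}$, sum to at least $1$. In $\mathbb{R}^{n}\times\mathbb{R}^{n}$ take $A_{1}=A_{2}=I$ and
\begin{gather*}
C_{1}=\{(x,\tau x)\mid x\in P\},\qquad f_{1}=0,\\
C_{2}=\mathbb{R}^{n}\times\mathbb{R}_{+}^{n},\qquad f_{2}(x,s)=\tau(s,\mathbf{1}-x).
\end{gather*}
The linear part of $f_{2}$ is skew-symmetric with norm $\tau$, so Condition \ref{c:mon} holds. On $C_{1}$,
\[
(I-T_{2})(x,\tau x)=\bigl(\tau^{2}x,\ \tau\min\{x,\mathbf{1}-x\}\bigr),
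\]
where the minimum is taken coordinatewise. A satisfying assignment therefore gives Condition \ref{c:near} with $R=2\sqrt{n}$ and $\eta=\tau^{2}\sqrt{n}$.

Suppose instead that every assignment violates at least a fraction $c_{0}$ of the $5n/3$ clauses. Round $x\in P$ to a nearest assignment. Each violated clause has a literal whose value at $x$ lies in $[1/3,1/2]$. So at least $c_{0}n/3$ coordinates satisfy $\min\{x_{j},1-x_{j}\}\geq1/3$, and the second residual is at least $\tau\sqrt{c_{0}n/27}$ on $C_{1}$. Any point $y$ is within $r(y)$ of $C_{1}$, and $I-T_{2}$ is Lipschitz with constant $5/2$. Hence $4r(y)\geq\tau\sqrt{c_{0}n/27}$, that is, $r(y)\geq c_{1}\sqrt{\eta R}$ with $c_{1}=\sqrt{c_{0}/864}$. Since $r^{2}$ can be computed in polynomial time, a method that finds a point with a smaller residual would distinguish the two cases.
\end{proof}

\end{document}
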